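# Diffusion Models Are Nearly Minimax Optimal in Growing Dimension for Weakly Interacting Mixed-Smooth Densities

Claude

*Autonomous unpublished manuscript*

## Abstract

Mixed smoothness removes the dimension $d$ from the exponent in the convergence rate of a diffusion model. The existing theory keeps $d$ fixed, and we show that its classes require $e^{\Omega(d)}$ samples once they contain a simple family of product densities. We determine the rate jointly in the sample size $n$ and in $d$ under a different assumption. On the torus, each partial derivative of the log-density is required to have weighted Fourier $\ell^1$ norm at most $A<1/2$, for a known submultiplicative mixed-smoothness weight. This is a high-temperature condition that allows interactions of every order. We prove that the heat flow preserves it in every dimension, with no loss in weight or radius, and that $1/2$ is the largest radius for which this holds for all weights. As a consequence, sparse-grid denoising score matching followed by an Euler sampler attains the minimax total-variation risk up to a factor $\log^{3/2}(edn)$, once $n$ exceeds a threshold set by the single-site weights. For weights adapted to a bounded-degree graph, training consists of convex programs of polynomial size. For smoothness order at least one, polylogarithmically many samples in $d$ suffice to learn all marginals of fixed size to fixed Wasserstein accuracy.

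## 1 Introduction

Diffusion models (Song et al., 2021) are applied to data with very many coordinates. Explaining their sample efficiency requires control of the error as both $n$ and $d$ grow.

Minimax theory has mostly fixed $d$. Oko et al. (2023) obtained the isotropic total-variation (TV) rate $n^{-s/(2s+d)}$. The paper that motivates ours (Anonymous, 2027) proves that a sparse-grid diffusion model attains
$$n^{-s/(2s+1)}(\log n)^{s(d-1)/(2s+1)},$$
up to a further logarithm, for mixed-smooth densities with $s>1/2$ that are bounded above and below.

That result leaves the high-dimensional regime open. Its logarithmic factor is exponential in $d$. The norm and envelope of a product density are also exponential in $d$. A better proof cannot repair this: every convex class containing a simple family of products needs exponentially many samples (Proposition 1).

We therefore ask: *is there a mixed-smoothness assumption under which a diffusion model has the optimal dependence on both $n$ and $d$?* We give one, stated separately for each partial derivative of the log-density. The difficulty is that noising creates interactions of all orders, even from a pairwise model. These new interactions must satisfy the original smoothness bound, since losing a constant factor per interacting coordinate can change the exponent of the rate. We prove that no such loss occurs up to radius $1/2$.

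**Positioning.** The table compares the closest results. Here $M_n$ is an explicit count of Fourier modes, defined in Section 2.3.

| Reference | Class | Dimension | Guarantee, up to logarithms |
|---|---|---|---|
| Oko et al. (2023) | isotropic Besov | fixed | minimax, $n^{-s/(2s+d)}$ |
| Kwon et al. (2025); Fan et al. (2025) | interactions of order $d^*$ | fixed | minimax, $n^{-s/(2s+d^*)}$ |
| Anonymous (2027) | mixed-smooth density | fixed | minimax, $n^{-s/(2s+1)}$ |
| Gottwald et al. (2025) | strongly log-concave Markov field, known graph | growing | upper bounds, dimension-free for marginals |
| **This paper** | **mixed-smooth score, radius below $1/2$** | **arbitrary** | **minimax, $\min\{1,\sqrt{M_n/n}\}$** |

Cole & Lu (2024) and Mei & Wu (2025) give upper bounds under network-approximability assumptions and for Ising-type models, respectively. Kumar & Deb (2026) treat discrete diffusion for categorical Markov fields, with optimal dependence on $n$ and the alphabet size. Eigenfunction score models are studied by Khoo et al. (2025) and Miyatake (2026). We know of no earlier diffusion guarantee that matches a lower bound in both $n$ and $d$ over a nonparametric class of interacting densities.

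### 1.1 Contributions

All results concern the torus and the weights of Section 2.2. The upper bounds assume that the weight and a radius $A<1/2$ are known.

- **Invariance without loss** (Theorem 2). The model class is invariant under the heat flow for $A\le1/2$. For each larger radius there is a weight for which the norm of the noised score has no bound uniform in $d$.
- **The joint minimax rate** (Theorems 1 and 3). A diffusion estimator matches the lower bound up to $\log^{3/2}(edn)$, for every weight and every $d$, provided $n\ge4\max_i w(e_i)^2$.
- **Explicit exponents** (Corollary 2). With no knowledge of which coordinates interact, the rate is $\sqrt d\,n^{-1/4}$ for $n$ polynomial in $d$. On a long cycle, the exponent is determined by an equation involving the Riemann zeta function.
- **Marginals with $n\ll d$** (Theorem 4). For smoothness order at least one, the coordinatewise transport error depends on $d$ only through a logarithm.

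The upper bounds extend to smooth single-site potentials of any fixed size, provided the interactions are correspondingly weak (Proposition 4).

## 2 Mixed-Smooth Gibbs Model and Preliminaries

### 2.1 Setup and notation

Let $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$. Integrals and densities refer to its uniform probability measure. We observe $n\ge2$ independent samples $X^{(1)},\dots,X^{(n)}$ from a density $p$.

Write $\hat f(k)=\int f e^{-\mathrm i k\cdot x}$ for $k\in\mathbb Z^d$. The number of nonzero entries of $k$ is $|k|_0$, and $e_i$ is the $i$th unit vector. A set of frequencies is *symmetric* if it is invariant under $k\mapsto-k$. Estimators carry a tilde, and
$$L=\log(edn).$$
Constants never depend on $n$ or $d$.

### 2.2 Mixed-smooth classes via Fourier weights

For $\sigma>0$ let $w_\sigma(k)=\prod_j(1+|k_j|)^\sigma$. A *mixed weight of order $\sigma$* is an even function $w:\mathbb Z^d\to[1,\infty)$ with $w\ge w_\sigma$ and
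$$w(k+l)\le w(k)w(l)\quad\text{whenever the supports of }k\text{ and }l\text{ intersect}.\tag{1}$$
Define
$$\|u\|_w=\max_{i\le d}\sum_k|k_i|\,w(k)\,|\hat u(k)|,\qquad \mathcal P_w(A)=\{p\propto e^u:\ u\text{ real},\ \|u\|_w\le A\}.\tag{2}$$
Thus each $\partial_i\log p$ lies in a weighted Wiener ball of radius $A$.

**Examples and scope.**

1. The weight $w_\sigma$ treats all sets of coordinates alike. For $u=\sum_{i<j}J_{ij}\cos(x_i-x_j)$, the norm is $4^\sigma\max_i\sum_j|J_{ij}|$. The interaction graph may be dense and unknown.
2. Given a connected graph on the coordinates, let $\tau(k)$ be the least number of edges in a subtree containing the support of $k$. For $\rho>1$,
$$w(k)=\rho^{\tau(k)}w_\sigma(k)\tag{3}$$
is a mixed weight, because the union of two intersecting subtrees is connected.
3. Both classes contain the products $p\propto\exp(a\sum_j\pm\cos x_j)$ when $0<a\le2^{-\sigma}A$. For these densities, $\max p/\min p=e^{2ad}$.

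These classes differ from the Besov balls of Anonymous (2027). They impose a small norm on each score component and have no dimension-independent density envelope.

### 2.3 Sparse-grid truncation and effective complexity

Define
$$M_n=\max\Big\{|K|:\ K\subset\mathbb Z^d\setminus\{0\}\text{ symmetric},\ \ \max_i\sum_{k\in K}|k_i|w(k)\le\sqrt n\Big\}.\tag{4}$$
This is the largest number of modes that can simultaneously have amplitude $n^{-1/2}$ in the unit ball of $\|\cdot\|_w$. Such counts are familiar from Gaussian sequence models (Donoho & Johnstone, 1994). We also use the weighted hyperbolic crosses
$$\mathcal H_\lambda=\{k\ne0:|k|_1w(k)\le\lambda\}.$$

## 3 Minimax Lower Bounds in Growing Dimension

Let $\mathfrak R_n(\mathcal P)=\inf_{\tilde p}\sup_{p\in\mathcal P}\mathbb E\,\mathrm{TV}(\tilde p,p)$, with the infimum over all estimators.

**Theorem 1 (Joint lower bound).** *There is an absolute constant $c>0$ such that, for every mixed weight, every $A>0$, and all $n,d$,*
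$$\mathfrak R_n(\mathcal P_w(A))\ge c\min\{A,1\}\min\{1,\sqrt{M_n/n}\}.$$

**Proof sketch.** Put independent coefficients of size $n^{-1/2}$ on a feasible set in (4). For a fixed point $x$, shift them in the direction that most increases $\log p(x)$. Neither the prior nor the sample reliably detects the shift, although $p(x)$ changes by order $\sqrt{M_n/n}$. Appendix A makes this precise and integrates over $x$.

The next statement explains why we leave convex density classes.

**Proposition 1 (Convex classes retain the curse).** *For each $a>0$ there are $c,d_0>0$ with the following property. If $d\ge d_0$ and a convex class $\mathcal P$ contains all $2^d$ densities proportional to $\exp(a\sum_j\pm\cos x_j)$, then $\mathfrak R_n(\mathcal P)\ge1/3$ for $n\le e^{cd}$.*

It applies to every mixed Besov density ball whose radius and envelope admit these products.

## 4 From Score Estimation Error to Distribution Estimation Error

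### 4.1 Heat flow and sampler

Let $P_t=e^{t\Delta/2}$, $p_t=P_tp$, $u_t=\log p_t$ and $\boldsymbol s_t=\nabla u_t$. Fix levels $t_j=jh$ for $0\le j\le J$, and put $T=t_J$. Given estimated scores, draw $\tilde X_T$ uniformly and set
$$\tilde X_{t_{j-1}}=\tilde X_{t_j}+h\,\tilde{\boldsymbol s}_{t_j}(\tilde X_{t_j})+\sqrt h\,G_j\pmod{2\pi},\tag{5}$$
with independent standard Gaussian vectors $G_j$. The estimator $\tilde p$ is the law of $\tilde X_0$ given the training data.

### 4.2 The integrated score error

Put
$$\mathcal E_i(t)=\|\tilde{\boldsymbol s}_{t,i}-\boldsymbol s_{t,i}\|_{L^2(p_t)}^2,\qquad I_i(t)=\|\boldsymbol s_{t,i}\|_{L^2(p_t)}^2,\qquad I=\sum_iI_i.$$

**Proposition 2 (Reduction).** *If $\log p\in C^1$ and the estimated scores are bounded and measurable, then*
$$\mathrm{KL}(p\,\|\,\tilde p)\le\frac12\int_T^\infty I(t)\,dt+\frac h2I(0)+\frac h2\sum_{i=1}^d\sum_{j=1}^J\mathcal E_i(t_j).$$

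This is a standard Girsanov estimate; compare Chen et al. (2023), Benton et al. (2024) and Conforti et al. (2025). Appendix B gives the short proof.

## 5 Sparse-Grid Score Approximation and Generalization Bounds

### 5.1 Score regularity at every noise level

Define
$$a_i(t)=\sum_k|k_i|w(k)|\hat u_t(k)|,\qquad D_i(t)=\sum_k|k_i|\,|k|_2^2\,w(k)|\hat u_t(k)|.$$
We say that $p$ satisfies $\mathrm S(B,\kappa)$, where $B,\kappa>0$, if
$$\|u_t\|_w\le Be^{-\kappa t}\quad(t\ge0),\qquad \max_i\int_0^\infty D_i(t)\,dt\le B/\kappa.$$

**Theorem 2 (Invariance and its threshold).**

*(i) For every $d$, every mixed weight and every $0<A\le1/2$, the class $\mathcal P_w(A)$ is invariant under $P_t$. If $A<1/2$, each member satisfies $\mathrm S(A,\frac12-A)$.*

*(ii) For every $A>1/2$ there is $t>0$ such that, for all sufficiently small $\sigma>0$,*
$$\sup_d\ \sup_{p\in\mathcal P_{w_\sigma}(A)}\|\log P_tp\|_{w_\sigma}=\infty.$$

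**Proof sketch.** The log-density solves
$$\partial_tu_t=\tfrac12\Delta u_t+N_t,\qquad N_t=\tfrac12|\nabla u_t|^2.\tag{6}$$
Two modes interact only through a shared coordinate. A mode $k$ therefore contributes to growth at rate at most $\|u_t\|_w|k|_1$, however large $d$ is. It is damped at rate $|k|_2^2/2$. Since $|k|_1\le|k|_2^2$ on the integer lattice,
$$a_i'\le-\big(\tfrac12-\|u_t\|_w\big)D_i.$$
Appendix C proves both parts.

Absorbing a quadratic term into the dissipation of a Fourier $\ell^1$ norm is the method of Lei & Lin (2011) for the Navier–Stokes equations. Brydges & Kennedy (1987) used Hamilton–Jacobi equations to control interactions, and Holley & Stroock (1976) used sitewise Fourier smallness for Ising models. Here these ideas give an estimate that keeps the weight unchanged in every dimension.

### 5.2 Empirical denoising score matching on sparse grids

Assume $\mathrm S(B,\kappa)$. Take $h=1/n$ and $J=\lceil n\kappa^{-1}\log n\rceil$. The dictionary is
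$$\Lambda_n=\{k\ne0:w(k)\le\sqrt n\}.$$
Its elements satisfy $2^{\sigma|k|_0}\le\sqrt n$ and $|k|_\infty\le n^{1/(2\sigma)}$. Hence
$$\max_{k\in\Lambda_n}|k|_0\le C_\sigma L,\qquad \log(1+|\Lambda_n|)\le C_\sigma L^2.\tag{7}$$

Let $\mathcal S_{t,i}$ consist of the real trigonometric polynomials $b$ with frequencies in $\{k\in\Lambda_n:k_i\ne0\}$ and
$$\sum_kw(k)|\hat b(k)|\le Be^{-\kappa t}.$$
Choose a deterministic symmetric set $H\subset\Lambda_n$ of unpenalized modes, and write
$$\operatorname{pen}(b)=\sum_{k\notin H}|\hat b(k)|,\qquad H_i=\{k\in H:k_i\ne0\}.$$

Draw independent $Z^{(\ell)}\sim\mathcal N(0,I_d)$ and set $Y_t^{(\ell)}=X^{(\ell)}+\sqrt t\,Z^{(\ell)}$ modulo $2\pi$. At each positive grid level, take a measurable minimizer
$$\tilde{\boldsymbol s}_{t,i}\in\arg\min_{b\in\mathcal S_{t,i}}\left\{\frac1n\sum_{\ell=1}^n\Big(b(Y_t^{(\ell)})+\frac{Z_i^{(\ell)}}{\sqrt t}\Big)^2+\mu_t\operatorname{pen}(b)\right\}.\tag{8}$$
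Here $\mu_t=C_1Lv_t/\sqrt n$, where $v_t=1+t^{-1/2}$ and $C_1=C_1(B,\sigma)$ is sufficiently large. Each problem (8) is convex.

### 5.3 Balancing approximation and estimation across noise levels

For $k\ne0$ put $c_k=|\hat u_0(k)|+\int_0^\infty|\hat N_t(k)|\,dt$. For a random variable $V$, write $\|V\|_{(L)}=(\mathbb E|V|^L)^{1/L}$.

**Proposition 3 (Risk of one score component).** *Under $\mathrm S(B,\kappa)$, for every $i$,*
$$\sum_k|k_i|w(k)c_k\le B+B^2/\kappa,\tag{9}$$
*and, with $C=C(B,\kappa,\sigma)$,*
$$\Big\|h\sum_{j=1}^J\mathcal E_i(t_j)\Big\|_{(L)}\le C\left(\frac{L^2(|H_i|+1)}n+\frac L{\sqrt n}\sum_{k\in\Lambda_n\setminus H}\frac{|k_i|}{|k|_2}c_k\right).\tag{10}$$

The proof, in Appendix D, needs no lower bound on the density or on a Gram matrix.

### 5.4 Upper bound and minimax optimality

**Theorem 3 (Diffusion upper bound).** *Let $w$ be a mixed weight of order $\sigma$. There is a set $H$, computable from $w$ and $n$ by linear programming, such that for every $p$ satisfying $\mathrm S(B,\kappa)$ the estimator defined by (5) and (8) obeys*
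$$\mathbb E\,\mathrm{KL}(p\,\|\,\tilde p)\le C(B,\kappa,\sigma)\,L^3\,\frac{M_n+d}{n}.$$
*In particular, this holds uniformly over $\mathcal P_w(A)$ for $0<A<1/2$, with $(B,\kappa)=(A,\frac12-A)$.*

If $n\ge4\max_iw(e_i)^2$, the set $\{\pm e_i:i\le d\}$ is feasible in (4), so $M_n\ge2d$. Theorem 1 and Pinsker's inequality give the main conclusion.

**Corollary 1 (Joint minimax rate).** *Let $0<A<1/2$ and $n\ge4\max_iw(e_i)^2$. Put $r_n=\min\{1,\sqrt{M_n/n}\}$. Then*
$$c\,r_n\le\mathfrak R_n(\mathcal P_w(A))\le\sup_{p\in\mathcal P_w(A)}\mathbb E\,\mathrm{TV}(\tilde p,p)\le CL^{3/2}r_n,$$
*where $c$ and $C$ depend only on $A$ and $\sigma$.*

For both weights in Section 2.2, the condition on $n$ is $n\ge4^{1+\sigma}$. Below, $\zeta$ is the Riemann zeta function.

**Corollary 2 (Explicit rates).** *Fix $0<A<1/2$ and $\sigma>0$. Constants may also depend on the parameters fixed in each part.*

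*(a) Unknown interactions. Let $w=w_\sigma$ and fix $b>0$. For all sufficiently large $n,d$ with $n\le d^b$, we have $M_n\asymp d\sqrt n$. Thus the minimax risk is $\min\{1,\sqrt d\,n^{-1/4}\}$, up to a factor $CL^{3/2}$.*

*(b) Bounded-degree graphs. Let $w$ be as in (3), with maximum degree at most $q$. Choose any $z>1/\sigma$ with $\rho^z>eq(2\zeta(\sigma z)-1)$, and set $s=\frac12+\frac1z$. Then, uniformly over $\mathcal P_w(A)$,*
$$\mathbb E\,\mathrm{TV}(\tilde p,p)\le CL^{3/2}\sqrt d\,n^{-s/(2s+1)}.$$
*Training uses $O(dn\log n)$ programs (8), each with $O(n^{z/2})$ variables.*

*(c) The cycle. For the weight (3) on a cycle, let $z>1/\sigma$ be the unique root of*
$$2\zeta(\sigma z)-1=\rho^z,\tag{11}$$
*and set $s=\frac12+\frac1z$. As $n\to\infty$, uniformly in $d\ge(\log n)^2$, both the minimax risk and the worst-case risk of $\tilde p$ equal*
$$n^{o(1)}\min\{1,\sqrt d\,n^{-s/(2s+1)}\}.$$

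**What becomes of the sparse-grid logarithm.** For fixed $d$, the counting argument in Appendix F allows every $s<\sigma+\frac12$. The root of (11) gives a strictly smaller value. In growing dimension, the extra modes of a hyperbolic cross therefore cost a power of $n$, and (11) identifies that power. Since the root depends on $\rho$, a regularity estimate that reduced $\rho$ would give a suboptimal exponent.

### 5.5 Marginals and large single-site potentials

Define
$$\overline W(p,p')=\inf\max_i\mathbb E\operatorname{dist}(X_i,X_i'),$$
where the infimum is over couplings and $\operatorname{dist}$ is distance on the circle. The marginals on any $m$ coordinates are then within $m\overline W(p,p')$ in $W_1$.

**Theorem 4 (Coordinatewise accuracy).** *Assume $\sigma\ge1$ and $\mathrm S(B,\kappa)$. For $\lambda\ge1$ use $H=\mathcal H_\lambda\cap\Lambda_n$. Then*
$$\mathbb E\,\overline W(p,\tilde p)\le C(B,\kappa,\sigma)L^{3/2}\left(\frac{1+\max_i|H_i|}{n}+\frac1{\lambda\sqrt n}\right)^{1/2}.$$
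*Taking $\lambda=1$ gives $CL^{3/2}n^{-1/4}$ for every such weight. In Corollary 2(b), taking $\lambda=n^{1/(2z+2)}$ gives $CL^{3/2}n^{-s/(2s+1)}$.*

For the upper bounds, only the interactions need to be small.

**Proposition 4 (Large single-site potentials).** *Suppose $w(me_j)=(1+|m|)^\sigma$ for all $m,j$. For every $R$ there are $\gamma,B$, depending only on $R$ and $\sigma$, such that*
$$p\propto\exp\Big(\sum_jf_j(x_j)+V(x)\Big)$$
*satisfies $\mathrm S(B,1/8)$ whenever $\max_j\|f_j\|_{C^{\lceil\sigma\rceil+5}}\le R$ and $\|V\|_{w'}\le1/8$, where $w'(k)=e^{\gamma|k|_0}w(k)$.*

Theorems 3 and 4 apply to these densities. We do not claim a matching lower bound for this extension.

## 6 Discussion and Limitations

**The smallness condition.** The results concern weak interactions. Theorem 2(ii) shows that $1/2$ is sharp for the regularity statement over all weights; it does not show that learning fails above that radius. At low temperature, noising can destroy the Gibbs property (van Enter et al., 2002), so other score representations may be needed.

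**Computation and adaptation.** The weight and radius are known, and the convex programs are assumed to be solved exactly. With $w_\sigma$, no interaction graph is needed, but (7) bounds the dictionary size only quasi-polynomially. We make no claim about neural networks or their training.

**Other open directions.** The proof uses the torus through $|k|_1\le|k|_2^2$. An analogue on $\mathbb R^d$, removal of the factor $L^{3/2}$, and the sharp rate in $\overline W$ remain open.

## 7 Conclusion

A small mixed-smoothness bound on each score component is preserved by the heat flow in every dimension. This makes the number of statistically visible Fourier modes the right measure of complexity for both the estimation problem and the diffusion estimator. In this weak-interaction regime, diffusion models attain the minimax dependence on sample size and dimension together, up to logarithms.

# Appendix

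## A Lower bound details

### A.1 Proof of Theorem 1

**Hard family.** Assume $M_n>0$. Choose a feasible symmetric set in (4) of size $M=\min\{M_n,2n\}$. Let $\phi_1,\dots,\phi_M$ list the functions $\sqrt2\cos(k\cdot x)$ and $\sqrt2\sin(k\cdot x)$, with one $k$ from each pair $\pm k$. They are orthonormal, and $\sum_a\phi_a(x)^2=M$ for every $x$. Set
$$\alpha=\min\{A,1/100\},\qquad\delta=\alpha/\sqrt n,\qquad\varepsilon=\delta\sqrt M\le\sqrt2/100.$$
For $\theta\in[-1,1]^M$, put $U_\theta=\delta\sum_a\theta_a\phi_a$ and $p_\theta\propto e^{U_\theta}$. Each Fourier coefficient of $U_\theta$ has modulus at most $\delta$, so $p_\theta\in\mathcal P_w(A)$.

Use the prior density $G(\theta)=\prod_a\cos^2(\pi\theta_a/2)$, extended by zero. For every unit vector $v$, we have $\|\partial_v\sqrt G\|_{L^2(\mathbb R^M)}=\pi/2$. A translation by $v/4$ thus changes the prior by at most $\pi/8$ in TV. Consequently
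$$\omega(\theta)=\min\{G(\theta),G(\theta+v/4)\}$$
has mass at least $1/2$.

**A pair of hypotheses for each point.** Fix $x$ and take $v_a=\phi_a(x)/\sqrt M$. Write $\theta'=\theta+v/4$ and $\psi=U_{\theta'}-U_\theta$. The function $\psi$ does not depend on $\theta$, and
$$\int\psi=0,\qquad\|\psi\|_2=\delta/4,\qquad\psi(x)=\|\psi\|_\infty=\varepsilon/4.$$
Let $\Theta$ be the set where
$$|U_\theta(x)|\le1,\qquad\|e^{U_\theta}-1\|_2\le\tfrac1{10},\qquad\int e^{U_\theta}\psi^2\le20\|\psi\|_2^2.$$
Jensen's inequality and Hoeffding's lemma give $1\le\mathbb E_Ge^{zU_\theta(y)}\le e^{z^2\varepsilon^2/2}$. By Markov's inequality,
$$G(\Theta^c)\le\varepsilon^2+100(e^{2\varepsilon^2}-1)+e^{\varepsilon^2/2}/20<1/4.$$

On $\Theta$, the normalizing constant of $p_\theta$ lies in $[1,1.1]$. Hence
$$p_\theta(x)\ge\tfrac13,\qquad\Big|\int p_\theta\psi\Big|\le\delta/40,\qquad\int p_\theta\psi^2\le2\delta^2.$$
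Using $e^z\le1+z+z^2$ for $|z|\le1$, we get $\log\int p_\theta e^\psi\le\varepsilon/8$. It follows that
$$p_{\theta'}(x)-p_\theta(x)\ge\varepsilon/24,\qquad \mathrm{KL}(p_\theta\|p_{\theta'})=\log\int p_\theta e^\psi-\int p_\theta\psi\le2\delta^2.$$
By Pinsker's inequality, the two $n$-sample laws are within TV distance $\alpha\le1/2$.

**Integration.** Given an estimator, let $\tilde p$ denote the density of its absolutely continuous part, and put $r_x(\theta)=\mathbb E_\theta|\tilde p(x)-p_\theta(x)|$. The two-point bound gives
$$r_x(\theta)+r_x(\theta')\ge\varepsilon/48\quad\text{on }\Theta\cap\{\omega>0\}.$$
Integrate against $\omega\mathbf 1_\Theta$, whose mass is at least $1/4$. This yields $\int Gr_x\ge\varepsilon/384$. Integrating over $x$ shows that the Bayes TV risk is at least $\varepsilon/768$. ∎

### A.2 Proof of Proposition 1

Take $c>0$ small and $Q=\lceil4e^{cd}\rceil$. For large $d$, the Varshamov–Gilbert bound (Tsybakov, 2009) provides $2Q$ sign vectors at pairwise Hamming distance at least $d/8$. Their product densities have pairwise Hellinger affinity at most $\beta^{d/8}$, where $\beta=\beta(a)<1$. The maximum-likelihood decoder $\Psi$ therefore identifies the component from one observation with error at most $2Q\beta^{d/8}\le1/24$.

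Group the components into $Q$ pairs. Choose one from each pair independently and uniformly, and let $p\in\mathcal P$ be their average. If $\nu$ is uniform on the chosen labels, then $\mathrm{TV}(\Psi_\#p,\nu)\le1/24$.

Even with the labels revealed, $n\le Q/4$ observations leave at least $3Q/4$ pairs unseen. Each label in an unseen pair has $\nu$-mass $0$ or $1/Q$ with equal conditional probability. Thus every estimator satisfies $\mathbb E\,\mathrm{TV}(\Psi_\#\tilde p,\nu)\ge3/8$. By data processing, its Bayes risk is at least $3/8-1/24=1/3$. ∎

## B Score-to-distribution reduction

Let $(X_t)$ be Brownian motion on the torus with $X_0\sim p$. Its time reversal has drift $\boldsymbol s_t$. For $t\le t'$, the identity $\nabla p_{t'}=P_{t'-t}(p_t\boldsymbol s_t)$ gives
$$\mathbb E[\boldsymbol s_t(X_t)\mid X_{t'}]=\boldsymbol s_{t'}(X_{t'}).\tag{12}$$
In particular, the scores are bounded and each $I_i$ is nonincreasing. Orthogonality and telescoping yield
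$$\sum_j\int_{t_{j-1}}^{t_j}\mathbb E|\boldsymbol s_{t,i}(X_t)-\boldsymbol s_{t_j,i}(X_{t_j})|^2dt=\sum_j\int_{t_{j-1}}^{t_j}\big(I_i(t)-I_i(t_j)\big)dt\le hI_i(0).\tag{13}$$

Interpolate (5) by freezing its drift on each step. Both reverse drifts are bounded, so Girsanov's theorem and data processing give
$$\mathrm{KL}(p\|\tilde p)\le\mathrm{KL}(p_T\|1)+\frac12\sum_j\int_{t_{j-1}}^{t_j}\mathbb E|\boldsymbol s_t(X_t)-\tilde{\boldsymbol s}_{t_j}(X_{t_j})|_2^2\,dt.$$
Add and subtract $\boldsymbol s_{t_j}(X_{t_j})$. The cross term vanishes by (12). Now use (13) and de Bruijn's identity $\mathrm{KL}(p_T\|1)=\frac12\int_T^\infty I$. This proves Proposition 2. ∎

## C Score regularity

### C.1 Proof of Theorem 2(i)

Write $a(t)=\max_ia_i(t)$. From (6),
$$\hat N_t(m)=-\frac12\sum_{k+l=m}(k\cdot l)\hat u_t(k)\hat u_t(l).$$
Only pairs with intersecting supports contribute. Apply (1), the bound $|m_i|\le|k_i|+|l_i|$, and symmetry in $k,l$:
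$$\begin{aligned}
\sum_m|m_i|w(m)|\hat N_t(m)|
&\le\sum_k|k_i|w(k)|\hat u_t(k)|\sum_j|k_j|\sum_l|l_j|w(l)|\hat u_t(l)|\\
&\le a(t)\sum_k|k_i|\,|k|_1w(k)|\hat u_t(k)|\\
&\le a(t)D_i(t).
\end{aligned}\tag{14}$$

First suppose that $u_0$ is a trigonometric polynomial. Replace $w$ by $\min\{w,K\}$ with $K\ge1$, which still satisfies (1). Then $u_t$ is smooth up to $t=0$, and all the series converge locally uniformly in $t$. For almost every $t$,
$$\frac d{dt}|\hat u_t(k)|\le-\tfrac12|k|_2^2|\hat u_t(k)|+|\hat N_t(k)|.\tag{15}$$
Summing and using (14) gives $a_i'\le-(\frac12-a)D_i$.

Let $a(0)\le A<1/2$. While $a<1/2$, every $a_i$ is nonincreasing. By continuity, $a(t)\le A$ for all $t$. With $\kappa=\frac12-A$, we obtain
$$a_i'\le-\kappa D_i\le-\kappa a_i.$$
These inequalities give both parts of $\mathrm S(A,\kappa)$.

For general $u_0$, take symmetric Fourier partial sums. They converge uniformly and do not increase the norm. The corresponding functions $\log P_te^{u_0}$ also converge uniformly. Fatou's lemma transfers both bounds to the limit, and monotone convergence removes $K$. For $A=1/2$, apply the result to $(1-\epsilon)u_0$ and let $\epsilon\downarrow0$. ∎

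### C.2 Proof of Theorem 2(ii)

**One coordinate.** Choose $\beta\in(1/2,A)$ and let $f(x)=e^{\beta\cos x}$. Define $g_t=P_t(fe^{\mathrm ix})/P_tf$. Then $|g_t|\le1$, and
$$\partial_tg_t|_{t=0}=-\tfrac12e^{\mathrm ix}+\tfrac\beta2(1-e^{2\mathrm ix}).$$
Hence $\sum_{l=0}^2|\hat g_t(l)|=1+(\beta-\frac12)t+o(t)$. Fix $t$ for which this sum equals some $\gamma>1$. Let $\sigma$ satisfy $2^\sigma<\gamma$ and $2^\sigma\beta<A$.

**Many coordinates.** Take $d=1+mr$, and partition coordinates $2,\dots,d$ into blocks $S_1,\dots,S_m$ of size $r$. Put
$$\eta=2^{-\sigma(r+1)}\min\{1,A-2^\sigma\beta\},\qquad V=\frac\eta m\sum_{b=1}^m(-1)^b\cos\Big(x_1+\sum_{j\in S_b}x_j\Big).$$
Then $u=\beta\sum_{j\ge2}\cos x_j+V$ has $\|u\|_{w_\sigma}\le A$. Up to a constant,
$$u_t(y)=\sum_{j\ge2}\log P_tf(y_j)+F(y),\qquad F(y)=\log\mathbb E_ye^V.$$
Here $\mathbb E_y$ refers to the posterior of the model with $V=0$. Under it the coordinates are independent, with $\mathbb E_ye^{\mathrm ix_1}=e^{-t/2+\mathrm iy_1}$ and $\mathbb E_ye^{\mathrm ix_j}=g_t(y_j)$ for $j\ge2$.

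Let $G_b=\prod_{j\in S_b}g_t(y_j)$. Integrating out block $b$ produces the factor
$$1+\frac\eta m(-1)^b\operatorname{Re}(e^{\mathrm ix_1}G_b)+O(m^{-2}).$$
The product of the other factors is $1+O(|\Xi_b|+m^{-1})$, uniformly in $x_1$, where
$$\Xi_b=\frac1m\sum_{b'\ne b}(-1)^{b'}G_{b'}.$$
For uniform $y$, the $G_b$ are bounded and i.i.d. The alternating signs give $\|\Xi_b\|_2=O(m^{-1/2})$. If $F^{(b)}$ is defined like $F$ with block $b$ omitted, then
$$F-F^{(b)}=\frac\eta m(-1)^be^{-t/2}\operatorname{Re}(e^{\mathrm iy_1}G_b)+O(m^{-3/2})\quad\text{in }L^1(dy).$$

Consider the frequencies $e_1+l$ with $0\ne l\in\{0,1,2\}^{S_b}$. Neither $F^{(b)}$ nor the single-site terms contribute to them, and they are distinct for different blocks. Summing their coefficients gives
$$\|u_t\|_{w_\sigma}\ge\tfrac12\eta e^{-t/2}(\gamma^r-1)-O(3^rm^{-1/2}).$$
Let $m\to\infty$ and then $r\to\infty$. The bound diverges because $\gamma>2^\sigma$. ∎

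### C.3 Proof of Proposition 4

Let $f_{j,t}=\log P_te^{f_j}$ and $b_{j,t}=f_{j,t}'$. We have $P_te^{f_j}\ge e^{-R}$, and its derivatives of orders $1,\dots,\lceil\sigma\rceil+5$ are $O(e^{-t/2})$. The quotient rule and Fourier decay give
$$\sum_m(1+|m|)^{\sigma+2}|\hat b_{j,t}(m)|\le R_t:=R_0e^{-t/2},\tag{16}$$
with $R_0=R_0(R,\sigma)$. The remainder $V_t=u_t-\sum_jf_{j,t}$ solves
$$\partial_tV_t=\tfrac12\Delta V_t+\sum_jb_{j,t}\partial_jV_t+\tfrac12|\nabla V_t|^2.$$

In this proof, define $a_i,a,D_i$ using $V_t$ and the weight $w_t(k)=e^{R_t^2|k|_0}w(k)$. This weight satisfies (1), and $\partial_tw_t=-R_t^2|k|_0w_t$.

The linear transport term sends a mode $k$ with $k_j\ne0$ to $k+me_j$. This does not increase $|k|_0$, and it multiplies $|k_i|w(k)$ by at most $(1+|m|)^{\sigma+1}$. Its contribution to $a_i'$ is therefore at most
$$R_t\sum_k|k_i|\,|k|_1w_t(k)|\hat V_t(k)|.$$
Since $R_t|k|_1\le\frac14|k|_2^2+R_t^2|k|_0$, the derivative of the weight and (14) give
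$$a_i'\le-(\tfrac14-a)D_i.$$
The computation is justified as in C.1, after also mollifying the $f_j$.

Take $\gamma=R_0^2$. Then $a(0)\le1/8$, so $a(t)\le e^{-t/8}/8$ and $\int_0^\infty D_i\le1$. Adding the single-site terms by (16) proves $\mathrm S(R_0+\frac18,\frac18)$. ∎

## D Random-design analysis of the score estimator

Constants in Appendices D and E depend only on $B,\kappa,\sigma$.

Fix $t$ and $i$. Let $f=\boldsymbol s_{t,i}$, and let $f^\circ$ be its Fourier truncation to $\Lambda_n$. Condition $\mathrm S(B,\kappa)$ gives
$$f^\circ\in\mathcal S_{t,i},\qquad\|f-f^\circ\|_\infty\le B/\sqrt n.$$
The set $\mathcal D=\mathcal S_{t,i}-f^\circ$ contains zero. Each $g\in\mathcal D$ satisfies $\|g\|_\infty\le2B$ and $\operatorname{pen}(g)\le2B$.

Let $\langle\cdot,\cdot\rangle_n$ and $\|\cdot\|_n$ denote the normalized empirical inner product and norm at the points $Y_t^{(\ell)}$. We use the offset method of Liang et al. (2015). For $\xi\in\mathbb R^n$, put
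$$\Omega_\xi=\sup_{g\in\mathcal D}\big\{4\langle\xi,g\rangle_n-\|g\|_n^2-\mu_t\operatorname{pen}(g)\big\}\ge0.$$

**Lemma 1 (Fixed design).** *Suppose that, given the design, the $\xi_\ell$ are independent and $\mathbb Ee^{z\xi_\ell}\le e^{C_0v_t^2z^2}$ for all real $z$. If $C_1$ is large enough in terms of $C_0$ and $\sigma$, then*
$$\|\Omega_\xi\|_{(L)}\le C(C_0,B)\,Lv_t^2(|H_i|+1)/n.$$

*Proof.* Condition on the design. Let $\Pi$ project $\mathbb R^n$ onto the evaluations of real polynomials with frequencies in $H_i$. Its rank is at most $|H_i|$. Set
$$R=\max_{k\in\Lambda_n}|\langle(\mathrm{Id}-\Pi)\xi,e^{\mathrm ik\cdot x}\rangle_n|,$$
with $R=0$ for an empty dictionary. Since $(\mathrm{Id}-\Pi)\xi$ is orthogonal to the unpenalized part of $g$,
$$\langle\xi,g\rangle_n\le\|\Pi\xi\|_n\|g\|_n+R\operatorname{pen}(g).$$
Therefore
$$\Omega_\xi\le4\|\Pi\xi\|_n^2+2B(4R-\mu_t)_+.$$

The variable $n\|\Pi\xi\|_n^2$ is a sum of at most $|H_i|$ squares of sub-Gaussian variables. Each square has $L$th moment norm at most $CLv_t^2$.

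The real and imaginary parts of each term defining $R$ are linear forms in $\xi$ whose coefficient vectors have Euclidean norm at most $n^{-1/2}$. By (7), for large $C_1$ and all $x\ge0$,
$$\mathbb P(4R>\mu_t+x)\le4|\Lambda_n|e^{-cn(\mu_t^2+x^2)/v_t^2}\le n^{-L}e^{-cnx^2/v_t^2}.$$
Thus $\|(4R-\mu_t)_+\|_{(L)}\le Cv_t\sqrt L/n$. ∎

**Lemma 2 (One noise level).**
$$\|\mathcal E_i(t)\|_{(L)}\le C\left(\frac{Lv_t^2(|H_i|+1)}n+\mu_t\sum_{k\in\Lambda_n\setminus H}|k_i||\hat u_t(k)|\right).$$

*Proof.* **Noise.** Gaussian integration by parts gives $\mathbb E[-Z_i/\sqrt t\mid Y_t]=f(Y_t)$. Given $Y_t=y$ and the other coordinates of $Z$, the density of $Z_i$ is the standard Gaussian density tilted by $p(y-\sqrt t\,z)$. Along one coordinate, $\log p$ oscillates by at most $\pi B$. This conditional density is therefore at most $e^{\pi B}$ times the Gaussian density. Averaging over the other coordinates preserves the bound. Hence the centered noises
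$$\nu_\ell=-Z_i^{(\ell)}/\sqrt t-f(Y_t^{(\ell)})$$
satisfy the hypothesis of Lemma 1.

**Empirical error.** Let $g=\tilde{\boldsymbol s}_{t,i}-f^\circ$. Comparing the objective (8) at its minimizer and at $f^\circ$ gives
$$\tfrac12\|g\|_n^2+\mu_t\operatorname{pen}(g)\le2\langle\nu,g\rangle_n+2B^2/n+2\mu_t\operatorname{pen}(f^\circ).$$
Multiply by four and use the definition of $\Omega_{2\nu}$:
$$\|g\|_n^2+3\mu_t\operatorname{pen}(g)\le\Omega_{2\nu}+8B^2/n+8\mu_t\operatorname{pen}(f^\circ).\tag{17}$$

**Population error.** Define
$$\Gamma=\sup_{g\in\mathcal D}\big\{\|g\|_{L^2(p_t)}^2-3\|g\|_n^2-2\mu_t\operatorname{pen}(g)\big\}.$$
Introduce an independent design with empirical norm $\|\cdot\|_{n'}$. Then
$$\|g\|_{n'}^2-3\|g\|_n^2=2(\|g\|_{n'}^2-\|g\|_n^2)-(\|g\|_{n'}^2+\|g\|_n^2).$$
Jensen's inequality and random exchanges between the two designs give
$$\|\Gamma\|_{(L)}\le2\Big\|\sup_{g\in\mathcal D}\{2\langle\epsilon,g^2\rangle_n-\|g\|_n^2-\mu_t\operatorname{pen}(g)\}\Big\|_{(L)},$$
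where $\epsilon$ consists of independent uniform signs.

We use the following contraction inequality, established in the proof of Theorem 4.12 of Ledoux & Talagrand (1991). If $\Phi$ is convex and nondecreasing, $\varphi$ is 1-Lipschitz with $\varphi(0)=0$, and $E\subset\mathbb R^2$ is bounded, then
$$\mathbb E\,\Phi\Big(\sup_{(a,b)\in E}(a+\epsilon_1\varphi(b))\Big)\le\mathbb E\,\Phi\Big(\sup_{(a,b)\in E}(a+\epsilon_1b)\Big).$$
Apply it to each sign in turn, with $\Phi(x)=x_+^L$. Squaring is $4B$-Lipschitz on $[-2B,2B]$, so $\|\Gamma\|_{(L)}\le2\|\Omega_{2B\epsilon}\|_{(L)}$.

For the fitted $g$, (17) now gives
$$\|g\|_{L^2(p_t)}^2\le\Gamma+3\Omega_{2\nu}+24B^2/n+24\mu_t\operatorname{pen}(f^\circ).$$
Since $\mathcal E_i(t)\le2\|g\|_{L^2(p_t)}^2+2B^2/n$, Lemma 1 completes the proof. ∎

**Proof of Proposition 3.** Integrating (14) and using $\mathrm S(B,\kappa)$ proves (9).

For fixed $k$, let
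$$\gamma_l=\mathbf 1_{\{l=1\}}|\hat u_0(k)|+\int_{t_{l-1}}^{t_l}|\hat N_t(k)|\,dt.$$
Then $\sum_l\gamma_l\le c_k$, and (15) gives
$$|\hat u_{t_j}(k)|\le\sum_{l\le j}e^{-(j-l)h|k|_2^2/2}\gamma_l.$$
Because $v_t$ decreases,
$$h\sum_jv_{t_j}|\hat u_{t_j}(k)|\le c_k\Big(hv_h+\int_0^\infty v_te^{-t|k|_2^2/2}dt\Big)\le5c_k\big(n^{-1/2}+|k|_2^{-1}\big).$$
Also $h\sum_jv_{t_j}^2\le CL$. Sum Lemma 2 over the grid using the triangle inequality. By (9), the term containing $n^{-1/2}$ in the last display contributes at most $CL/n$. This proves (10). No independence between levels is used. ∎

## E Proofs of the upper bounds

### E.1 Proof of Theorem 3

Relax (4) to the linear program
$$M^*=\max\Big\{\sum_{k\in\Lambda_n}x_k:\ 0\le x_k=x_{-k}\le1,\ \ \sum_kx_k|k_i|w(k)\le\sqrt n\ \text{ for all }i\Big\}.$$
An optimal vertex has at most $d$ fractional pairs of variables. Rounding them down gives $M^*\le M_n+2d$.

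By linear programming duality, there is $y\in[0,\infty)^d$ such that
$$M^*=\sqrt n\sum_iy_i+\sum_{k\in\Lambda_n}(1-W(k))_+,\qquad W(k)=w(k)\sum_iy_i|k_i|.$$
Choose $H=\{k\in\Lambda_n:W(k)\le1/2\}$. Then $|H|\le2M^*$. By (9),
$$\sum_{k\in\Lambda_n\setminus H}c_k\le2\sum_{k\in\Lambda_n}W(k)c_k\le C\sum_iy_i\le CM^*/\sqrt n.$$

From (7), $\sum_i|H_i|\le CL|H|$, and $|k|_1/|k|_2\le C\sqrt L$ on $\Lambda_n$. Summing (10) over $i$ therefore gives
$$\mathbb E\,h\sum_{i,j}\mathcal E_i(t_j)\le CL^3(M_n+d)/n.$$
Finally, $I(t)\le dB^2e^{-2\kappa t}$ and $e^{-\kappa T}\le1/n$. The other two terms in Proposition 2 are at most $Cd/n$. ∎

### E.2 Proof of Theorem 4

Condition on the training data. At a level $T'>T$, maximally couple $p_{T'}$ with the uniform law. Run the exact reverse process and a driftless Brownian motion down to $T$ with the same noise. This couples $p_T$ with the uniform law, with expected distance in each coordinate at most
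$$\pi\,\mathrm{TV}(p_{T'},1)+Be^{-\kappa T}/\kappa\le C/n$$
for large $T'$. Continue with the exact reverse process $X$ and the chain (5), again using the same noise.

Let $\delta_j=\max_i\mathbb E\operatorname{dist}(X_{t_j,i},\tilde X_{t_j,i})$. Since $\sigma\ge1$, we have $w(k)\ge|k|_1$. Every $b\in\mathcal S_{t_j,i}$ therefore satisfies
$$\mathbb E|b(X_{t_j})-b(\tilde X_{t_j})|\le\delta_j\sum_k|k|_1|\hat b(k)|\le Be^{-\kappa t_j}\delta_j.$$

For each coordinate, sum the drift differences over the steps. Bound the discretization and estimation terms by Cauchy–Schwarz, using (13). Then take the maximum over coordinates. This gives
$$\delta_j\le Q+h\sum_{l>j}Be^{-\kappa t_l}\delta_l,\qquad Q=\frac Cn+B\sqrt{Th}+\sqrt T\max_i\Big(h\sum_l\mathcal E_i(t_l)\Big)^{1/2}.$$
The discrete Grönwall inequality yields $\overline W(p,\tilde p)\le\delta_0\le e^{B/\kappa}Q$.

For $k\in\Lambda_n\setminus\mathcal H_\lambda$, (7) gives $|k|_2^{-1}\le C\sqrt L\,w(k)/\lambda$. Use (9), (10) and $d^{1/L}\le e$ to obtain
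$$\mathbb E\max_ih\sum_l\mathcal E_i(t_l)\le e\max_i\Big\|h\sum_l\mathcal E_i(t_l)\Big\|_{(L)}\le CL^2\left(\frac{1+\max_i|H_i|}n+\frac1{\lambda\sqrt n}\right).$$
Since $T\le CL$, Jensen's inequality proves the bound. The two special cases follow from $\mathcal H_1=\varnothing$ and from (20) below. ∎

## F Mode counting and proof of Corollary 2

Summing the constraints in (4) over $i$ gives
$$M_n\le|\mathcal H_\lambda|+d\sqrt n/\lambda.\tag{18}$$
If $w$ is invariant under cyclic shifts of the coordinates, then also
$$M_n\ge\min\{|\mathcal H_\lambda|,d\sqrt n/\lambda\}-2d.\tag{19}$$
To see this, note that orbits under shifts and $k\mapsto-k$ have at most $2d$ elements. Take a union $K$ of orbits in $\mathcal H_\lambda$ whose size is at most the displayed minimum and within $2d$ of it. Every coordinate has the same load in (4), namely $d^{-1}\sum_{k\in K}|k|_1w(k)\le\sqrt n$.

**Part (a).** Taking $\lambda=1$ in (18) gives $M_n\le d\sqrt n$. For the lower bound, set $r=\lceil b/2\rceil+2$ and $\lambda=r2^{\sigma r}$. Then $|\mathcal H_\lambda|\ge\binom dr\ge d\sqrt n$ for large $d$. Apply (19) and Corollary 1.

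**Part (b).** In a graph of maximum degree $q$, at most $(eq)^\ell$ connected sets of $\ell+1$ vertices contain a given vertex (Borgs et al., 2013). Also $\sum_{m\in\mathbb Z}(1+|m|)^{-\sigma z}=2\zeta(\sigma z)-1$. Thus
$$\sum_{k:k_i\ne0}w(k)^{-z}\le\sum_{\ell\ge0}(eq)^\ell\rho^{-z\ell}(2\zeta(\sigma z)-1)^{\ell+1}\le C,$$
and consequently
$$\#\{k:k_i\ne0,\ w(k)\le\lambda\}\le C\lambda^z.\tag{20}$$
Taking $\lambda=\sqrt n$ bounds the size of each program. Taking $\lambda=n^{1/(2z+2)}$ in (18) gives $M_n\le Cd\,n^{1/(2s+1)}$. Apply Theorem 3 and Pinsker's inequality.

**Part (c).** On $(1/\sigma,\infty)$, the left side of (11) decreases from infinity to one, while the right side increases to infinity. The root is therefore unique.

On a cycle, at most $\ell+1$ arcs with $\ell$ edges contain a given vertex. The argument for (20) then applies with every exponent $z'>z$. Hence $|\mathcal H_\lambda|\le d\lambda^{z+o(1)}$.

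For the reverse bound, (11) says that
$$\pi(m)=\rho^{-z}(1+|m|)^{-\sigma z}$$
is a probability law on $\mathbb Z$. Its entropy $\chi$ is positive and finite. Draw $\xi_1,\dots,\xi_\ell$ independently from it. By the law of large numbers, with probability tending to one,
$$\prod_j\pi(\xi_j)=e^{-\ell(\chi+o(1))},\qquad\max_j|\xi_j|\le e^{o(\ell)}.$$
There are thus at least $e^{\ell(\chi-o(1))}$ sequences with these properties.

Place $(1,\xi_1,\dots,\xi_\ell)$ on consecutive sites. The resulting frequency satisfies
$$|k|_1w(k)\le|k|_1\,2^\sigma\prod_j\pi(\xi_j)^{-1/z}\le e^{\ell(\chi/z+o(1))}.$$
If $d>2\ell+2$, all these frequencies and their translates are distinct. Choosing $\ell=(1-o(1))z\chi^{-1}\log\lambda$ gives $|\mathcal H_\lambda|\ge d\lambda^{z-o(1)}$.

Finally, take $\lambda=n^{1/(2z+2)}$. The condition $d>2\ell+2$ holds for large $n$ when $d\ge(\log n)^2$. Equations (18) and (19) give
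$$M_n=d\,n^{1/(2s+1)+o(1)}.$$
For $d\le n$, the factor $L^{3/2}$ in Corollary 1 is $n^{o(1)}$. For $d>n$, both risks are of constant order, because $M_n\ge2d$. This proves (c). ∎
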